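\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Opt}{{\sf Opt}}
\newcommand{\Greedy}{{\sf Greedy}}
\begin{document}
\begin{center}
{\Large\bf Serving Every Class: Tight Classwise Bounds for}\\[2pt]
{\Large\bf Multi-Queue Buffer Management with Class Segregation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\medskip

\noindent{\bf Abstract:}
In a switch with class segregation, each of $m$ packet classes has its own value and its own queue. The algorithm \Greedy\ is 2-competitive for the total value, but it can starve a class. We ask how well an online algorithm can serve {\it every class at once}. Call it $(c,\beta)$-classwise competitive if, in each class, the offline optimum sends at most $c$ times as many packets, plus $\beta$ times the capacity of that queue. For $\beta=0$ and any capacities we give a randomized algorithm with $c=O(\log m)$, and this is optimal for equal capacities. For $\beta=m^{\delta}$ with $1/k<\delta<1/(k-1)$, and equal capacities growing faster than $\log m$, we determine the optimal ratio exactly as $m\to\infty$. For deterministic and randomized algorithms alike it is
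\[
c_k=k+\frac{1}{e^{y}-1},\qquad\mbox{where $y>0$ solves } y+(k-1)e^{-y}=k .
\]
The ratio is thus a step function of $\delta$, with values $1.582,\ 2.189,\ 3.059,\ldots$. For any capacities, randomization attains $e/(e-1)+\varepsilon$ in every class with an additive term independent of the input. All of these algorithms use only the order of the classes, and not their values.

\section{Introduction}

A switch that supports Quality of Service divides its traffic into classes and promises a level of service to each of them. The competitive analysis of such switches usually gives each class a numerical value and compares the total value sent online with the offline optimum. A bound on this total says little about any one class. It also depends on numbers that an operator may not have, since classes are often only ranked. In this paper we compare the online algorithm with the optimum class by class.

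\subsection{Multi-Queue Buffer Management}

We use the model of Al-Bawani and Souza \cite{ABS} and of Itoh and Yoshimoto \cite{IY}. There are $m\ge2$ classes with values $0<v_1<\cdots<v_m$. Packets of class $h$ go to a queue $Q_h$ of capacity $B_h\geq1$. An input $\sigma$ is a finite sequence of packets arriving at distinct positive nonintegral times. A packet can be accepted only if its queue has room. At each positive integral time, called a {\it slot}, one packet can be sent from one queue. Every accepted packet is eventually sent. The offline algorithm \Opt\ maximizes the total value sent, and the online algorithm \Greedy\ always serves the highest nonempty class.

Let $A_h(\sigma)$ and $A_h^*(\sigma)$ be the numbers of packets of class $h$ accepted by an online algorithm and by \Opt. The numbers $A_h^*$ depend only on the order of the values (see Section~\ref{sec-pre}), so they are a natural target for each class. We call the algorithm {\it $(c,\beta)$-classwise competitive} if
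\[
A_h^*(\sigma)\le c\,\E[A_h(\sigma)]+\beta B_h\qquad\mbox{for every input $\sigma$ and every class $h$.}
\]
Here $\beta\geq 0$, and the adversary is oblivious. Throughout the paper,
\[
N=\sum_h B_h,\qquad B_{\min}=\min_hB_h,\qquad \mu=N/B_{\min},\qquad H_m=\sum_{i=1}^m 1/i,
\]
and $\log$ is the binary logarithm. For equal capacities, $\mu=m$.

The starting point is an inequality of Itoh and Yoshimoto \cite[Lemma 3.3]{IY}: \Greedy\ satisfies $A_h^*\le A_h+A_{h+1}+\cdots+A_m$. The higher classes cannot be dropped from this bound. Fill all queues, and let one packet of class 1 arrive after each of the next $N-B_1$ slots. Then $A_1=B_1$ and $A_1^*=N$. Since this input can be repeated, the classwise ratio of \Greedy\ is at least $N/B_1$ whatever $\beta$ is. This is $m$ for equal capacities, and it is unbounded in general even for two classes.

\subsection{Main Results}

For an integer $k\ge1$, let $y_k$ be the positive root of $y+(k-1)e^{-y}=k$. It is unique by convexity, and $1\le y_k\le k$. Put
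\[
c_k=\frac{y_k}{1-e^{-y_k}}=k+\frac1{e^{y_k}-1}.
\]

\begin{thm}\label{thm-upper}
For every $k\ge1$ and $\varepsilon>0$ there is a constant $C$ such that the following hold with $\beta=C\mu^{1/k}\log m$.

{\rm(a)} If $B_{\min}\ge C\log m$, there is a deterministic $(c_k+\varepsilon,\beta)$-classwise competitive algorithm.

{\rm(b)} If $k=1$, there is a randomized $(\frac e{e-1}+\varepsilon,\beta)$-classwise competitive algorithm for any capacities.
\end{thm}

\begin{thm}\label{thm-lower}
For every $k\ge1$ and $\varepsilon>0$ there is a constant $C$ such that, if the capacities are equal and $m\ge C(1+\beta)^{k-1}$, no randomized algorithm is $(c_k-\varepsilon,\beta)$-classwise competitive.
\end{thm}

The two bounds meet. In the following corollary, $1/0$ means $\infty$.

\begin{cor}
Fix $k\geq 1$ and $\delta$ with $1/k<\delta<1/(k-1)$. Let all capacities be $B=B(m)$, where $B/\log m\to\infty$. For $\beta=m^\delta$, the optimal deterministic and randomized classwise ratios both tend to $c_k$ as $m\to\infty$.
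\end{cor}

We also determine the order of the ratio when there is no additive term.

\begin{thm}\label{thm-strict}
Let $\beta=0$. For any capacities, there is a randomized algorithm with classwise ratio $O(\log m)$ and a deterministic one with classwise ratio $O((1+H_m/B_{\min})\log m)$. For equal capacities, every randomized algorithm has classwise ratio at least $\frac14\log m$.
\end{thm}

\begin{table}[htb]
\caption{Optimal Classwise Ratio (Equal Capacities, $B/\log m\to\infty$, $m\to\infty$)}
\begin{center}\def\arraystretch{1.25}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$\beta$ & $0$ & $m^\delta,\ \frac14<\delta<\frac13$ & $m^\delta,\ \frac13<\delta<\frac12$ & $m^\delta,\ \frac12<\delta<1$ & $m^\delta,\ \delta>1$\\ \hline
ratio & $\Theta(\log m)$ & $c_4\approx4.020$ & $c_3\approx3.059$ & $c_2\approx2.189$ & $c_1\approx1.582$\\ \hline
\end{tabular}
\end{center}
\end{table}

None of the algorithms reads the values. Multiplying the classwise guarantees by $v_h$ and adding them shows that the algorithm of Theorem~\ref{thm-upper}(b) is $(\frac e{e-1}+\varepsilon)$-competitive for the total value, with additive term $\beta\sum_hv_hB_h$, for all value vectors at once. For large $m$, no algorithm beats $e/(e-1)$ in the worst case even if it knows the values and cares only about the total \cite{Bi}.

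The steps arise because $A_h^*$ is not monotone in the input. A late packet of a high class can make \Opt\ reassign a slot far in the past. The input may stop at any moment, so the online algorithm has to honor both the old and the new assignment. We show that, apart from the additive term, a slot can be claimed on only $k$ time scales. This accounts for the term $k$ in $c_k$. The remaining term comes from uncertainty about future arrivals, and our algorithm pays for this uncertainty on only one of the $k$ scales.

\subsection{Related Works}

For the total value, \Greedy\ is $(1+\max_iv_i/v_{i+1})$-competitive \cite{ABS,IY2}, which improves the bound of \cite{IY}. Kawahara, Kobayashi and Maeda \cite{KKM} found its exact ratio for equal capacities.

For unit values, Azar and Richter \cite{AR} obtained the randomized ratio $e/(e-1)+o(1)$ through online matching. Azar and Litichevskey \cite{AL} obtained $e/(e-1)$ fractionally and lost a factor $1+O(H_m/B)$ in deterministic rounding. We use their view of packets as offline vertices and their rounding idea. With {\it known} values, the ratio $e/(e-1)$ for the total follows from this view and the vertex-weighted matching algorithm of Aggarwal et al.\ \cite{AGKM}. Bienkowski \cite{Bi} proved the lower bound $e/(e-1)$ by recursively delayed injections. The case $k=1$ of Theorem~\ref{thm-lower} follows from his result, and our proof uses a randomized form of his recursion as one of two components.

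Guarantees for classes in online matching were studied by Hosseini et al.\ \cite{HHIS} and by Borst and Springer \cite{BS}. Their criteria, such as envy-freeness and proportional shares, treat the classes symmetrically and do not compare a class with its share of a prioritized optimum. We are not aware of earlier work on the classwise ratio.

We use several standard tools: exponential weights for meeting many constraints at once \cite{AHK}, exponential bids with a primal-dual analysis \cite{MSVV,DJK}, the cup game \cite{DS}, and the binary decomposition of Fenwick \cite{F}.

\section{Preliminaries}\label{sec-pre}

Our online algorithms accept a packet whenever there is room. At each slot they {\it select} at most one class and serve it if its queue is nonempty. If this sends nothing, they serve any nonempty queue.

The $i$th packet of class $h$ is {\it alive} from its arrival until the arrival of the $(i+B_h)$th, when it {\it dies}. This notion depends only on the input. At most $B_h$ packets of class $h$ are alive at a time. The {\it slots of a packet} are those at which it is alive. A set of packets is {\it independent} if they can be matched to distinct slots of their own. The independent sets form a transversal matroid.

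\begin{lemma}\label{lem-match}
The vectors $(A_1,\ldots,A_m)$ achievable offline are the class counts of independent sets. If an algorithm selects $h$ at all slots of a set $T$, then $A_h$ is at least the size of any matching of packets of class $h$ into $T$.
\end{lemma}
\begin{proof}
Accepting exactly the packets of a matching and sending them at their matched slots is feasible, because only alive packets are stored. Conversely, take any schedule. At each rejection by a full queue, discard the oldest stored packet instead, and always send the oldest one. If every packet is accepted when there is room, each queue then holds a suffix of its arrivals, so only alive packets are sent. By the comparison below, accepting whenever possible loses nothing, and subsets of independent sets are independent.

For the comparison, let $a$ and $s$ count the packets accepted and sent so far by a queue that accepts whenever possible. An arrival replaces $a$ by $\min\{a+1,s+B_h\}$, and a slot of $T$ replaces $s$ by $\min\{s+1,a\}$. Both maps are monotone. By induction, $a$ and $s$ dominate the counts of every schedule that sends only in $T$. This also proves the second statement.
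\end{proof}

Order the packets by decreasing class, and within a class by arrival. By the matroid greedy theorem, every optimal solution has the class counts of the greedy basis for this order, whatever the increasing values are.

Let $G(t)$ be the greedy basis of the packets that have died by time $t$. Let $D_h(t)$ be its number of packets of class $h$. Both can be computed online. A dead packet lies in $G(t)$ exactly when it is not spanned by the dead packets preceding it in the order. Hence
\begin{equation}\label{eq-mono}
\mbox{if $p\in G(t)$ and $p$ has died by time $s\le t$, then $p\in G(s)$.}
\end{equation}
In particular, $D_h$ increases only when a packet of class $h$ dies, and then by at most one. A packet that never dies has infinitely many slots and can be added to any independent set. Therefore
\begin{equation}\label{eq-opt}
A_h^*=D_h(\infty)+\min\{B_h,\mbox{ number of arrivals of class }h\}.
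\end{equation}

In a run of an algorithm, a {\it period} of $Q_h$ is an interval $(s,t]$ between consecutive integral times at which $Q_h$ is empty after the send event. If a period contains a rejection, then $Q_h$ is nonempty at all its slots and accepts at least $B_h$ packets in it. The next lemma follows the ideas of \cite{AL,DS}.

\begin{lemma}\label{lem-round}
Let numbers $z_h(t)\ge0$ with $\sum_hz_h(t)\le1$ be given online at each slot $t$. There is a deterministic algorithm with the following properties.

{\rm(i)} In every interval $I$ it selects $h$ at least $\sum_{t\in I}z_h(t)-H_m$ times.

{\rm(ii)} If a fractional matching of packets of class $h$ has size $X_h$ and uses at most $z_h(t)$ of each slot $t$, then $X_h\le(1+H_m/B_h)A_h$.
\end{lemma}
\begin{proof}
Keep a cup for each class. At slot $t$, pour $z_h(t)$ into cup $h$, select a fullest cup, and remove one unit from it (or everything, if it holds less). We claim that after each slot, any $j$ cups hold at most $j(1+H_m-H_j)$ in total. This is clear if the selected cup held at most 1. Otherwise, the total of a set containing the selected cup has not increased. A set of $j$ other cups holds at most $\frac j{j+1}\{(j+1)(1+H_m-H_{j+1})+1\}=j(1+H_m-H_j)$. Taking $j=1$ gives (i).

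For a period with a rejection, let $I$ run from its start to its last rejection. All but $B_h$ of the packets of class $h$ arriving in $I$ have all their slots in $I$. So the matching covers at most $\sum_{t\in I}z_h(t)+B_h$ of these arrivals. By (i), the algorithm accepts at least $\sum_{t\in I}z_h(t)-H_m+B_h$ of them. It accepts all packets of class $h$ outside these intervals, and there are at most $A_h/B_h$ intervals. This gives (ii).
\end{proof}

The {\it binary decomposition} of an integer $i\ge0$ is the partition of $(0,i]$ into intervals whose lengths are decreasing powers of two. Over all $i$, two such intervals of the same length are equal or disjoint. Such an interval $(a,a']$ occurs in the decomposition of $i$ exactly when $a'\le i<a'+(a'-a)$.

\section{Relationships Between Optima at Different Times}

For a set $S$ of classes, write $B(S)=\sum_{h\in S}B_h$. Let $\ell=\lceil\log m\rceil$, and let $M_h(t)$ be the maximum of $D_h$ over the integral times in $[0,t]$. All times in this section are integral.

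\begin{lemma}\label{lem-growth}
If $s\le t$ and $s\le s_h\le t$ for all $h\in S$, then $\sum_{h\in S}\{D_h(t)-D_h(s_h)-B_h\}\le t-s$.
\end{lemma}
\begin{proof}
By (\ref{eq-mono}), at least $D_h(t)-D_h(s_h)$ packets of class $h$ in $G(t)$ died after $s_h$. At most $B_h$ of them arrived before $s_h$. The others, taken over all $h\in S$, are independent and have all their slots in $(s,t]$.
\end{proof}

\begin{lemma}\label{lem-peak}
For $s\le t$, we have $\sum_{h\in S}\{M_h(t)-M_h(s)\}\le2\ell\,\{t-s+B(S)\}$.
\end{lemma}
\begin{proof}
Discard the classes with $M_h(t)=M_h(s)$. Each remaining class $h$ attains $M_h(t)$ at some time in $(s,t]$. List these times as $\tau_1\le\tau_2\le\cdots$, let $h_i$ be the class of $\tau_i$, and put $\tau_0=s$. Then
\[
M_{h_i}(t)-M_{h_i}(s)\le D_{h_i}(\tau_i)-D_{h_i}(s)=\sum_{(a,a']}\{D_{h_i}(\tau_{a'})-D_{h_i}(\tau_a)\},
\]
where the sum runs over the binary decomposition of $i$. Add over $i$, and apply Lemma~\ref{lem-growth} to the terms of each interval $(a,a']$. The intervals of one length contribute at most $t-s+B(S)$, and there are at most $\ell+1\le2\ell$ lengths.
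\end{proof}

\section{Classwise Ratio of the Algorithm Auction}

In this section we prove Theorem~\ref{thm-upper}. Fix $k$, and write $y=y_k$, $\rho=1/c_k$ and $\gamma=e^{-y}/y$. The definition of $y$ gives
\begin{equation}\label{eq-const}
\rho+\gamma=1/y,\qquad k\rho+\gamma=1.
\end{equation}
Let $n\ge4k$ be a large integer depending only on $k$ and $\varepsilon$. Put $R=\lceil\mu^{1/k}\rceil$ and $L_h=n^{3n}RB_h$.

\subsection{Blocks and Weights}

Let $\tau_{h,j}$ be the first time at which $D_h$ reaches $j(L_h+B_h)$, with $\tau_{h,0}=0$. As in the proof of Lemma~\ref{lem-growth}, for $j\geq1$ the set $G(\tau_{h,j})$ contains at least $L_h$ packets of class $h$ that arrived after $\tau_{h,j-1}$. Choose $L_h$ of them. They form a {\it block}, which is {\it completed} at time $\tau_{h,j}$. Different blocks are disjoint.

We will give every packet $p$ a weight $w_p>0$ on arrival. The weights are {\it admissible} if within each block they are nonincreasing in order of arrival. Define
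\[
W=\sum_{\text{blocks }P}|P|\min_{p\in P}w_p .
\]
An {\it allocation rule} sees the packets and their weights online and gives each packet $p$ an amount that grows over time to a final value $x_p\in[0,1]$. We require that at any time, at most $kB_h$ of the packets of class $h$ that have arrived can still receive more. Let $X_h$ be the sum of $x_p$ over class $h$.

\begin{lemma}\label{lem-weights}
Let $0<\rho_0\le1$. Suppose that an allocation rule achieves $\sum_pw_px_p\ge\rho_0W$ for all inputs and admissible weights. Then weights can be chosen online so that, for every $h$,
\[
A_h^*\le e^{3/n}X_h/\rho_0+O(nL_h\log m/\rho_0).
\]
\end{lemma}

The proof is in Subsection~\ref{pf-weights}. It remains to find a rule with $\rho_0$ close to $\rho$.

\subsection{The Auction}

A {\it grid} is a choice of $u\in\{0,\ldots,n-1\}$ and $z\in\{0,\ldots,\lambda_k-1\}$, where $\lambda_i=n^{3u}R^iB_{\min}$ for $1\le i\le k$. Its {\it cells of level $i$}, or {\it $i$-cells}, are the intervals $(z+a\lambda_i,z+(a+1)\lambda_i]$ with $a\in\mathbb Z$. The cells are nested, and $\lambda_k\ge N$. In this subsection, $\E$ denotes the average over uniform $u$ and then uniform $z$.

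For each grid we simulate the following procedure, using the same weights for all grids. Every packet has {\it pieces} $0,1,\ldots,n$ with nonincreasing {\it bids}. The first unsold piece of a packet is its {\it current} piece. It is {\it offered} if the packet is alive or the piece is marked.

\begin{enumerate}
\item {\bf Sales.} At slot $t$, repeat $n$ times: sell an offered piece of highest bid, if there is one. The {\it price} $\pi_t$ is the lowest bid sold at $t$, or 0 if fewer than $n$ pieces are sold. For a cell $C$, let $\Gamma(h,C)$ be the sum of $w_p/n$ over all sales so far in $C$ of a piece of a packet $p$ of class $h$.
\item {\bf Floors.} At the start of an $i$-cell $C$, consider the current pieces of the alive packets. If there are at least $n\lambda_i$, mark $n\lambda_i$ of highest bid until the end of $C$, and let the {\it floor} $F(C)$ be their lowest bid. Otherwise let $F(C)=0$.
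\item {\bf Bids.} Let a packet $p$ of class $h$ arrive. Its {\it home} is the cell $C$ of lowest level $i<k$ that contains the arrival and satisfies $\Gamma(h,C)\ge nB_hw_p$. If there is none, its home is the current $k$-cell. Put $f_p=\min\{w_p,F(\mbox{home})\}$. Piece 0 bids $w_p$, and piece $j\ge1$ bids
\[
w_p-(w_p-f_p)\,e^{y(j/n-1)}.
\]
\end{enumerate}

A $k$-cell has floor 0 and marks nothing, because $n\lambda_k>N$. An $i$-cell has room for only $n\lambda_i$ sales, so
\begin{equation}\label{eq-floor}
\pi_t\ge F(C)\qquad\mbox{for every slot }t\in C.
\end{equation}
The idea of step 3 is that a class which has received much service in a cell probably has short-lived packets. Those packets can rely on the floor and bid more aggressively.

Let $\Gamma$ be the sum of $w_p/n$ over all sales, and let $x_p$ be the average over the grids of the number of sold pieces of $p$, divided by $n+k$. Then $\sum_pw_px_p=\frac n{n+k}\E[\Gamma]$.

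\begin{lemma}\label{lem-feasible}
This is an allocation rule. Its totals $X_h$ are the sizes of fractional matchings as in Lemma~\ref{lem-round}(ii), for numbers $z_h(t)$ that are computed online.
\end{lemma}
\begin{proof}
In one grid, a packet that can still receive a sale is alive or was alive at the start of one of the current cells of level less than $k$. Over all grids this could involve many dead packets, so we state the requirement in the form in which it is used: {\it the total amount still to be received by the packets of class $h$ that have arrived is at most $kB_h$.} This holds in each grid, since it involves at most $kB_h$ packets, and so it holds on average. From now on, this is the requirement on an allocation rule.

Count each sale as $1/(n+k)$ of its slot. If a piece of $p$ is sold after the death of $p$, assign it to the alive packet $p'$ of the same class whose index is congruent to that of $p$ modulo $B_h$. The piece was marked at the start of a cell in which $p'$ arrived. Given $p'$ and the level of this cell, both $p$ and the piece are determined. So $p'$ receives at most $k-1$ pieces besides its own $n+1$. This is a fractional matching, and so is its average over the grids.
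\end{proof}

We need some terms for the analysis of a fixed grid. A packet is {\it inside} a cell if it arrives and dies in it. It is {\it $i$-long} if it has at least $n^2\lambda_i$ slots. It is {\it regular} if, for every $i$, it is $i$-long or inside an $i$-cell. It is {\it active} if its piece 0 is sold while it is alive. A cell is {\it closed} for a packet of a block if it ends before the block is completed.

By (\ref{eq-mono}), the block packets that are inside $C$ and for which $C$ is closed all lie in $G(t)$, where $t$ is the end of $C$. They are therefore independent. Fix a matching $\mathcal M_C$ of them to slots of $C$.

\begin{lemma}\label{lem-normal}
For each grid there is a set of block packets, called {\rm normal}, with the following properties.

{\rm(i)} A normal packet is regular, and it is $k$-long or inside a closed cell. If its home has level less than $k$, it is inside its home. If it is active and not $k$-long, it is inside its home and its home is closed.

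{\rm(ii)} $\E[\sum_{p\text{ normal}}w_p]\ge(1-3k/n)W-\frac{k-1}n\E[\Gamma]$.
\end{lemma}

For a normal packet $p$ we define its {\it final bid} $b_p$. If $p$ is not active, $b_p=w_p$. If $p$ is active, $b_p$ is the bid of its first piece that is never sold, or $f_p$ if all its pieces are sold. Then
\begin{equation}\label{eq-price}
\pi_t\ge b_p\qquad\mbox{for every slot $t$ of }p.
\end{equation}
In the first two cases, a piece with bid at least $b_p$ is offered throughout the life of $p$. In the last case, either $f_p=0$, or $p$ is inside its home and (\ref{eq-floor}) applies.

\begin{lemma}\label{lem-count}
For each grid,
\[
\sum_{p\text{ normal}}b_p\le\Bigl(k+\frac1n\Bigr)\sum_t\pi_t,\qquad
\sum_{p\text{ normal, active}}(b_p-f_p)\le\Bigl(1+\frac{3k}n\Bigr)\sum_t\pi_t .
\]
\end{lemma}

Lemmas~\ref{lem-normal} and \ref{lem-count} are proved in Subsections~\ref{pf-normal} and \ref{pf-count}. The second inequality is the crucial one: it charges each price only once, although there are $k$ levels.

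\subsection{Proof of Theorem~\ref{thm-upper}}

{\bf Part (a).} Fix a grid. Let $\alpha_p$ be the sum of $(w_p-\mbox{bid})/n$ over the sold pieces of $p$. Then $\Gamma\ge\sum_p\alpha_p+\sum_t\pi_t$.

Let $p$ be normal and active, and put $b(x)=w_p-(w_p-f_p)e^{y(x-1)}$. Integration and (\ref{eq-const}) give the identity
\[
\int_0^x\{w_p-b(\xi)\}\,d\xi+\rho\,b(x)+\gamma\{b(x)-f_p\}=\rho w_p .
\]
There is a $j\in\{1,\ldots,n\}$ such that $b_p=b(j/n)$ and all pieces before $j$ are sold. The integrand is nondecreasing and at most $w_p$, so for $x=j/n$ the integral is at most $\alpha_p+w_p/n$. Hence
\[
(\rho-1/n)w_p\le\alpha_p+\rho b_p+\gamma(b_p-f_p).
\]
For a normal packet that is not active, the same holds without the last term, since $b_p=w_p$. Adding these inequalities and using Lemma~\ref{lem-count} and $k\rho+\gamma=1$, we get
\[
(\rho-1/n)\sum_{p\text{ normal}}w_p\le\sum_p\alpha_p+(1+4k/n)\sum_t\pi_t\le(1+4k/n)\,\Gamma .
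\]
Average over the grids and apply Lemma~\ref{lem-normal}(ii). This gives $\sum_pw_px_p\ge(\rho-O(k/n))W$.

The algorithm {\sf Auction} runs this rule with the weights of Lemma~\ref{lem-weights} and rounds it by Lemma~\ref{lem-round}. If $B_{\min}\ge nH_m$, then $X_h\le(1+1/n)A_h$. Also, $nL_h\log m/\rho_0=O_{k,n}(\mu^{1/k}\log m)\,B_h$. Taking $n$ large proves (a).

\medskip\noindent{\bf Part (b).} Let $k=1$. Fix a grid, use $\mathcal M_C$ for the normal packets inside closed cells, and spread each 1-long normal packet uniformly over its slots. At most $N\le\lambda_1$ packets are alive at a time, so each slot has load at most $1+1/n^2$. By Lemma~\ref{lem-normal}(ii) and the integrality of bipartite matching, some independent set has weight at least $(1-3/n)W/(1+1/n^2)$.

We use the following theorem of \cite{AGKM}. Give each offline vertex $p$ an independent uniform number $r_p\in[0,1]$, and match each online vertex to a free neighbor maximizing $w_p(1-e^{r_p-1})$. Then the expected matched weight is at least $1-1/e$ times the maximum.

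Take packets as offline vertices and slots as online vertices. Let the amount of $p$ at any time be the probability that it has been matched. Only alive packets can gain, so this is an allocation rule, with $\rho_0=1-1/e-O(1/n)$. The weights of Lemma~\ref{lem-weights} depend on these probabilities and not on the outcomes of the $r_p$, so the cited theorem applies to them. Our algorithm selects the class of the packet matched to each slot. By Lemma~\ref{lem-match}, $\E[A_h]\ge X_h$, and Lemma~\ref{lem-weights} completes the proof. \qed

\section{Classwise Ratio of the Algorithm Levels}

In this section we prove the upper bounds of Theorem~\ref{thm-strict}. All times are integral. Class $h$ belongs to {\it group} $g$ if $m^g\le B_h<m^{g+1}$. At each slot $t$, class $h$ {\it requests} an amount $r_h(t)$ of service. Let $Y_h(t)=\sum_{s\le t}r_h(s)$, and let $d_h(t)=D_h(t)-Y_h(t-1)$ be the {\it deficit}, with $d_h(0)=0$.

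The requests are defined separately in each group. Let $N'$ be the total capacity of the group, rounded up to a power of two. For $j\ge0$, let $S_j(t)$ be the set of classes of the group with $d_h(t)>9jB_h$. If $h\notin S_0(t)$, put $r_h(t)=0$. Otherwise put
\[
r_h(t)=23\cdot2^jB_h/N',\qquad\mbox{where $j$ is the largest index with }h\in S_j(t).
\]

\begin{lemma}\label{lem-levels}
For all $j$ and $t$, we have $B(S_j(t))\le N'/2^j$.
\end{lemma}

The proof is in Subsection~\ref{pf-levels}. In group $g$ we have $N'<2m^{g+2}$ and $B_h\ge m^g$, so $S_j(t)$ is empty for $j>2\ell$. It follows that $d_h(t)\le27\ell B_h$, that $r_h(t)\le23$, and that a group requests at most $23(2\ell+1)\le69\ell$ per slot. A class makes a request only if its deficit is positive. Therefore
\begin{equation}\label{eq-Y}
M_h(t)-27\ell B_h\le Y_h(t)\le M_h(t)+23 .
\end{equation}

A virtual server grants up to $140\ell$ units of outstanding requests per slot, giving priority to lower groups. Let $z_h(t)$ be the amount granted to $h$ at slot $t$, divided by $140\ell$. The randomized algorithm {\sf Levels} selects $h$ with probability $z_h(t)$, independently at each slot. Its deterministic version applies Lemma~\ref{lem-round} to the $z_h(t)$.

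Let $h$ be in group $g$, and consider an interval $(s,t]$. Groups $g$ and $g-1$ request at most $138\ell(t-s)$ in it. All lower groups together have capacity less than $m^g\le B_h$. By (\ref{eq-Y}) and Lemma~\ref{lem-peak}, they request at most $2\ell(t-s+B_h)+50\ell B_h$. Take $s$ to be the last time at which the groups up to $g$ had nothing outstanding. We see that they never have more than $52\ell B_h$ outstanding after a slot. With (\ref{eq-Y}), this gives for all $s\le t$
\begin{equation}\label{eq-service}
M_h(t)-M_h(s)\le140\ell\sum_{s<t'\le t}z_h(t')+102\ell B_h .
\end{equation}

Now add the increments of $M_h$ over the periods of $Q_h$. In a period without a rejection, the increment is at most the number of accepted packets. In a period with a rejection, we use (\ref{eq-service}) and the fact that at least $B_h$ packets are accepted. Hence
\[
D_h(\infty)\le102\ell A_h+140\ell\sum_tz_h(t)\,{\bf 1}[\,Q_h\mbox{ is nonempty at slot }t\,].
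\]
For the randomized algorithm, the last sum has expectation at most $\E[A_h]$. By (\ref{eq-opt}), $A_h^*\le D_h(\infty)+A_h$, and so $A_h^*\le243\ell\,\E[A_h]$.

For the deterministic version, Lemma~\ref{lem-round}(i) bounds the sum of $z_h$ over a period with a rejection by $H_m$ plus the number of packets accepted in it. The same argument gives $A_h^*\le243\ell(1+H_m/B_h)A_h$. \qed

\section{Lower Bounds}

Let all capacities be $B$. A {\it burst at time $t$} consists of $B$ packets of one class arriving in $(t,t+1)$. Bursts at the same time arrive in increasing order of class. If the input is cut off just after the last burst of class $h$, the distribution of $A_h$ does not change, because the algorithm is online. We may therefore compare $A_h$ with the value of $A_h^*$ on the truncated input.

\subsection{No Additive Term}

Let $d=\lfloor\log m\rfloor$, and use $2^d$ classes, renumbered $0,\ldots,2^d-1$. Class $i$ receives a burst at time 0, and a burst at time $a'B$ for each interval $(a,a']$ in the binary decomposition of $i$.

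Cut the input off after the last burst of class $i$. A dead burst of a class $i'\ge i$ has as its slots an interval $(aB,a'B]$, where $(a,a']$ occurs in the decomposition of $i'$ and $a'\le i$. Since $a'\le i\le i'<a'+(a'-a)$, this interval also occurs in the decomposition of $i$. The intervals of that decomposition are disjoint, and each is used by at most $a'-a$ classes. So the packets of the classes $i'\ge i$ are independent, and \Opt\ accepts all packets of class $i$.

The classes receive $1+d/2$ bursts on average. On the full input, any algorithm accepts at most $2^{d+1}B$ packets: fewer than $2^dB$ slots precede the last burst, and the queues in use hold $2^dB$. A $(c,0)$-classwise competitive algorithm therefore has $2^d(1+d/2)B\le c\,2^{d+1}B$. Thus $c\ge(d+2)/4\ge\frac14\log m$, which completes the proof of Theorem~\ref{thm-strict}. \qed

\subsection{Proof of Theorem~\ref{thm-lower}}

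Suppose that an algorithm is $(c,\beta)$-classwise competitive with $c=c_k-\varepsilon$. We may assume $c\ge1$. Let $n$ be a large integer, and put
\[
y=y_k,\qquad J=\lceil yn\rceil,\qquad R=\lceil n(\beta+c_k)\rceil,\qquad a=n^JR^{k-1}.
\]
The $a$ highest classes are the {\it main} classes.

\medskip\noindent{\bf The main input.}
For a set $S$ of main classes, $\Pi_0(S)$ is one burst to each class of $S$. The process $\Pi_{j+1}(S)$ consists of $\Pi_j(S)$, then a {\it pause} of $|S|B/n$ slots, and then $\Pi_j(S')$. Here $S'\subseteq S$ is a uniformly random set of size $|S|/n$, drawn at the end of the pause. A {\it round} is $\Pi_J$ on all main classes followed by $aB$ slots without arrivals. We run $R$ independent rounds.

A round brings $aB(1+1/n)^J$ packets, and \Opt\ accepts all of them. Indeed, by induction $\Pi_j(S)$ can be served without loss if the queues of $S$ start empty, and it leaves them full. The pause is just long enough to empty the queues of $S'$.

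\medskip\noindent{\bf The gadgets.}
The length of each pause is a multiple of $R^{k-1}B$. We cut the pauses into {\it gadgets} of this length. View a gadget as a complete $R$-ary tree of height $k-1$, in which a node of height $j$ spans $R^jB$ consecutive slots. Each node of height $j\ge1$ owns $R^{j-1}$ new classes. Each of them receives a burst at each of the $R+1$ endpoints of the intervals of the node's children. Classes are numbered increasingly from one gadget to the next, and in postorder within a gadget.

A gadget uses $(k-1)R^{k-2}$ classes. The pauses have total length at most $RaBe^{k+1}$. So $ke^{k+1}a=O_{k,n}((1+\beta)^{k-1})$ classes suffice.

Cut the input off after the last burst of a class $h$ owned by a node $\nu$. Among the classes $h'\ge h$, only those of $\nu$ and its ancestors have dead packets with slots in this gadget. The slots of each such burst are those of a child of $\nu$, or of a child of an ancestor lying to the left of $\nu$. These intervals are disjoint, and each has room for all the bursts that use it. The other dead packets of higher classes have no slot in the gadget. Hence $A_h^*=(R+1)B$.

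It follows that the expected number of packets of class $h$ that the algorithm sends during the gadget is at least $(R+1-\beta)B/c-B\ge(1-1/n)RB/c$. So, in expectation, the fraction of the slots of any pause that is left for the main classes is at most
\[
s_n=1-(k-1)(1-1/n)/c .
\]

\medskip\noindent{\bf The main classes.}
In a round, a main queue accepts at most $B$ packets plus the number that it sends before its last burst of the round.

A pause has {\it depth} $r$ if it belongs directly to a call of $\Pi_{J-r+1}$. In one round, the pauses of depth $r$ have total length $(aB/n)(1+1/n)^{r-1}$. During such a pause, $r$ calls are in progress, and each has at most one subset still to draw. A queue receives another burst in the round only if one of these draws picks it. The draws are independent of each other and of the past. So, given the past, this has probability at most $1-(1-1/n)^r$.

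The expected number of main packets accepted in a round is therefore at most $aB(1+s_nI_n)$, where
\[
I_n=\frac1n\sum_{r=1}^J\Bigl(1+\frac1n\Bigr)^{r-1}\Bigl\{1-\Bigl(1-\frac1n\Bigr)^r\Bigr\}\ \longrightarrow\ e^y-1-y\qquad(n\to\infty).
\]
Add the guarantees of the main classes, average over the input, and divide by $RaB$. Since $\beta/R\le1/n$, we obtain
\begin{equation}\label{eq-lb}
(1+1/n)^J\le c\,(1+s_nI_n)+1/n .
\end{equation}
As $n\to\infty$, this tends to $e^y\le c+(c-k+1)(e^y-1-y)$, which is equivalent to
\[
c\ \ge\ k+\frac{y-k+1}{e^y-y}\ =\ k+\frac{1-(k-1)e^{-y}}{(e^y-1)\{1-(k-1)e^{-y}\}}\ =\ c_k .
\]
Thus (\ref{eq-lb}) fails for some $n$ depending only on $k$ and $\varepsilon$. This contradiction proves the theorem. \qed

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem-weights}}\label{pf-weights}

Put $\kappa=\rho_0e^{-2/n}$. Fix a class $h$, write $L=L_h$, and number its packets $1,2,\ldots$. Let $J_i$ be the number of its blocks completed up to and including the arrival of packet $i$. Let $\hat X_i$ be the amount that the class has received by then. Define
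\[
w_i=\frac1L\exp\Bigl\{\frac1n\Bigl(\kappa J_i-\frac{\hat X_i}L\Bigr)\Bigr\},\qquad
\varphi_i=\exp\Bigl\{\frac1n\Bigl(\kappa J_i-\frac{x_1+\cdots+x_i}L\Bigr)\Bigr\},\qquad\varphi_0=1 .
\]
The weights are known on arrival. They are admissible, because $J_i$ is constant on a block.

The only property of an allocation rule that we use is the bound on the total outstanding amount stated in the proof of Lemma~\ref{lem-feasible}. It gives $0\le x_1+\cdots+x_i-\hat X_i\le kB_h\le L$. Hence $\varphi_i\le Lw_i\le e^{1/n}\varphi_i$.

Pass from $\varphi_{i-1}$ to $\varphi_i$ in two steps. First, suppose that a block $P$ is completed at the arrival of packet $i$. This raises $\varphi$ by at most $(\kappa/n)e^{1/n}\varphi_{i-1}$. Each $j\in P$ has $j<i$ and $J_j=J_{i-1}$, so $\varphi_{i-1}\le\varphi_j\le Lw_j$. The increase is thus at most $(\kappa/n)e^{1/n}|P|\min_{j\in P}w_j$. Second, the amount $x_i$ lowers $\varphi$ by
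\[
\varphi_i(e^{x_i/(nL)}-1)\ge e^{-1/n}w_ix_i/n .
\]
The final values of $\varphi$, added over all classes, are therefore at most
\[
m+\frac1n\Bigl(\kappa e^{1/n}W-e^{-1/n}\sum_pw_px_p\Bigr)\le m .
\]
So the final number $J$ of blocks of class $h$ satisfies $\kappa J\le X_h/L+n\ln m$. By (\ref{eq-opt}), $A_h^*\le(J+1)(L+B_h)+B_h$. Since $L+B_h\le e^{1/n}L$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem-normal}}\label{pf-normal}

Consider a block $P$ of class $h$, completed at time $\tau$. A {\it frontier cell} is a closed cell of level less than $k$ whose parent is not closed. That parent contains $\tau$, so there are at most $(k-1)R$ frontier cells. Every packet of $P$ arrives in a closed $k$-cell, in a frontier cell, or in the 1-cell $C_0$ containing $\tau$. Call $p\in P$ normal unless one of the following holds.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(1)] It is not regular.
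\item[(2)] It arrives in $C_0$.
\item[(3)] It arrives in a frontier cell but is not inside that cell.
\item[(4)] It is active, it is inside a frontier cell, and its home is larger than that cell.
\item[(5)] Its home has level less than $k$, and it is not inside its home.
\end{itemize}

We check (i). A normal packet that arrives in a closed $k$-cell is $k$-long or inside that cell, and its home is closed. A normal packet that arrives in a frontier cell is inside it. If it is also active, its home is contained in the frontier cell and so is closed. With the exclusion of (5), this proves (i).

For (ii), we bound the five kinds of exceptions.

(1) Let $p$ have $T$ slots, and fix a level $i$. The event $\lambda_i/n<T<n^2\lambda_i$ holds for at most one value of $u$. If $T\le\lambda_i/n$, then $p$ is alive at a boundary of $i$-cells for at most a $1/n$ fraction of the shifts $z$. So $p$ fails to be regular with probability at most $2k/n$.

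(2) These packets are independent and inside $C_0$, so there are at most $\lambda_1$ of them.

(3) These packets are alive at the end of their frontier cell, so there are at most $B_h$ per cell.

(4) Suppose that a frontier cell $C$ has $r$ such packets, and let $p$ be the last of them. On its arrival, at least $r-B_h$ of the others are dead. Each of those had a piece sold in $C$, and by admissibility each has weight at least $w_p$. So $\Gamma(h,C)\ge(r-B_h)w_p/n$ at that time. The home of $p$ is larger than $C$, so $\Gamma(h,C)<nB_hw_p$. Hence $r\le(n^2+1)B_h$.

The exceptions (2)--(4) thus number at most $\lambda_1+kR(n^2+2)B_h\le L_h/n$ in each block. The packets that avoid (1)--(4) have average total weight at least $(1-3k/n)W$.

(5) For a class $h$ and a cell $C$ of level less than $k$, at most $B_h$ packets with home $C$ are alive at its end. Each has weight at most $\Gamma(h,C)/(nB_h)$, with $\Gamma(h,C)$ taken at the end of $C$. Adding over all classes and cells, these exceptions have total weight at most $(k-1)\Gamma/n$. This proves (ii). \qed

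\subsection{Proof of Lemma~\ref{lem-count}}\label{pf-count}

Fix $\theta>0$, and let $U=\{t:\pi_t>\theta\}$. We show that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] at most $(k+1/n)|U|$ normal packets have $b_p>\theta$;
\item[(b)] at most $(1+3k/n)|U|$ normal active packets have $f_p<\theta<b_p$.
\end{itemize}
Integrating over $\theta$ then proves the lemma. By (\ref{eq-price}), all slots of the packets in (a) and (b) lie in $U$. At most $N\le\lambda_k$ packets are alive at a time, so at most $|U|/n^2$ of these packets are $k$-long.

Every other packet in (a) is matched by some $\mathcal M_C$. Each slot lies in $k$ cells, and (a) follows.

Let $E$ be the set of packets in (b) that are not $k$-long. Call a cell {\it thin} if its floor is less than $\theta$. A packet $p\in E$ has $b_p>f_p$, so it has a piece with bid above $\theta$ that is never sold. By the definition of floors,
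\begin{equation}\label{eq-thin}
\mbox{fewer than $n\lambda_i$ packets of $E$ are alive at the start of a thin $i$-cell.}
\end{equation}
Since $f_p<\theta<w_p$, the home of $p$ is thin. By Lemma~\ref{lem-normal}(i), the home is closed and $p$ is inside it. Let $C(p)$ be the smallest thin cell that $p$ is inside. It is closed as well. Let $t(p)\in U$ be the slot of $p$ in $\mathcal M_{C(p)}$.

Consider first the packets for which $C(p)$ is the smallest thin cell containing $t(p)$. For them the slot determines the cell, and hence the packet. So there are at most $|U|$ of them.

For every other $p\in E$, the slot $t(p)$ lies in a thin cell $C'$ of some level $i<k$, and $p$ is not inside $C'$. As $p$ is regular, it is $i$-long. Fix $i$ and distinguish two cases.

{\it Case 1: $p$ is alive at the start of some thin $i$-cell.} If such a packet is alive at slot $t$, it is also alive at the nearest such start to the left or to the right of $t$. By (\ref{eq-thin}), at most $2n\lambda_i$ of these packets are alive at any slot. Each has at least $n^2\lambda_i$ slots in $U$, so there are at most $2|U|/n$ of them.

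{\it Case 2: $p$ is not alive at the start of any thin $i$-cell.} Then $p$ arrives in $C'$ and dies before the next thin $i$-cell starts. Choose one such packet for each cell $C'$ that occurs. The chosen packets have disjoint sets of slots, so at most $|U|/(n^2\lambda_i)$ cells occur. These cells contain at most $|U|/n^2$ slots, and each slot equals $t(p)$ for at most $k$ packets. This case therefore has at most $k|U|/n^2$ packets.

The total in (b) is at most $\{1+1/n^2+(k-1)(2/n+k/n^2)\}|U|\le(1+3k/n)|U|$. \qed

\subsection{Proof of Lemma~\ref{lem-levels}}\label{pf-levels}

Suppose that the bound first fails at time $t$, and let $j$ be the smallest index for which it fails then. Clearly $j\ge1$. Put $T=N'/2^{j-1}$. We have $T/2<B(S_j(t))\le B(S_{j-1}(t))\le T$. Thus $T$ is a power of two that is at least 1, and so it is an integer.

Let $S'$ be the set of classes $h\in S_j(t)$ that lie outside $S_{j-1}(s_h)$ at some time $s_h\ge0$ with $t-T\le s_h<t$. For such a class,
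\[
D_h(t)-D_h(s_h)\ge d_h(t)-d_h(s_h)>9B_h .
\]
Lemma~\ref{lem-growth} gives $B(S')\le T/8$. In particular $S'\ne S_j(t)$, and as all deficits are 0 at time 0, we have $t-T\ge1$. By the choice of $t$, also $B(S_{j+2}(t-T))\le T/8$.

Let $S''=S_j(t)\setminus(S'\cup S_{j+2}(t-T))$. Then $B(S'')>T/4$. Each $h\in S''$ lies in $S_{j-1}$ at all times $t-T,\ldots,t-1$, and requests at least $23B_h/T$ at each of them. Therefore
\[
D_h(t)-D_h(t-T)\ge d_h(t)-d_h(t-T)+23B_h>-18B_h+23B_h=5B_h .
\]
Lemma~\ref{lem-growth} now gives $4B(S'')\le T$, a contradiction. \qed

\section{Concluding Remarks}

We have determined how well a switch with class segregation can serve all classes at once, in terms of the additive loss allowed to each class. For equal capacities the optimal randomized ratio is $\Theta(\log m)$ with no additive term. For large equal capacities and $\beta=m^\delta$, it descends through the exact values $c_k$ to $e/(e-1)$, with jumps at $\delta=1/k$. We have not optimized the constants or the running times. The following problems remain.
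\begin{itemize}
\item[(1)] For $k\ge2$, our upper bound $c_k+\varepsilon$ needs capacities of order $\log m$ or more, whereas the lower bound holds for every $B$. Can a randomized algorithm attain $c_k$ with $B=1$?
\item[(2)] For $B=1$ and $\beta=0$, the deterministic classwise ratio lies between $\Omega(\log m)$ and $O(\log^2m)$. Determine its order.
\item[(3)] Determine the ratio near the critical exponents $\delta=1/k$, and decide whether $\mu$ can be replaced by $m$ in Theorem~\ref{thm-upper} for unequal capacities.
\end{itemize}

\end{document}
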